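\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\tail}{\overline{F}}

\title{A Short Proof that LookAhead Is an Optimal Non-decreasing Index Policy
for a Two-Class Time-Varying Holding Cost Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stable, preemptive two-class M/M/1 queue in which the holding cost
of a class 1 job is a non-decreasing function of its age, while that of a
class 2 job is constant. Gurushankar, Li, Harchol-Balter and Scheller-Wolf
showed that a policy called LookAhead minimizes time-average holding cost among
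non-decreasing index policies. Their proof passes to a restless bandit,
computes discounted busy-period costs, and verifies Bellman's inequalities.

We give a short, self-contained proof of the full theorem that needs none of
these steps. It rests on one inequality: under every non-decreasing index
policy, the hazard rate of the class 1 response time is at most the class 1
service rate minus the class 1 arrival rate. The cost then splits into three
terms, and LookAhead minimizes each of them. No continuity or differentiability
of the holding cost is required.
\end{abstract}

\section{Introduction}

A request that is close to its deadline is more urgent than one that has just
arrived, and a server that also has background work must decide how long to let
such a request wait. The \emph{Time-Varying Holding Cost} (TVHC) problem models
this decision. Each job is charged at a rate that depends on its \emph{age},
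the time since its arrival, and the scheduler seeks the smallest long-run cost
per unit time.

For constant cost rates and exponential job sizes, the $c\mu$ rule solves the
problem~\cite{BVW}. For cost rates that grow with age, the generalized $c\mu$
rule is asymptotically optimal in heavy traffic under diffusion
scaling~\cite{VM}. Recently Gurushankar, Li, Harchol-Balter and
Scheller-Wolf~\cite{GLHS} obtained an exact result for a two-class model, within
a natural family of index policies. Their theorem is brief, but its proof is
long. This paper gives a short one.

\subsection{Our problem}\label{sec:model}

One server handles two classes of jobs. Class $i$ jobs arrive in a Poisson
process of rate $\lambda_i>0$ and have $\Exp(\mu_i)$ sizes. The arrival
processes and sizes are independent, and the scheduler does not see the sizes.
Service is preempt-resume. We write $\rho_i=\lambda_i/\mu_i$ and assume
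stability, $\rho_1+\rho_2<1$. A class 1 job of age $t$ costs $c_1(t)$ per unit
time, where $c_1:[0,\infty)\to\mathbb{R}$ is non-decreasing. A class 2 job costs
a constant $c_2$ per unit time.

A \emph{non-decreasing index policy} is given by two non-decreasing functions
$V_1,V_2$. A class $i$ job of age $t$ has index $V_i(t)$, and whenever the
system is non-empty the server works on a job of highest index. Ties within a
class are broken first-come-first-served (FCFS). Ties between classes may be
broken by FCFS or by a fixed order of the classes.

\subsection{Towards a simpler proof}

We prove the following theorem, which is Theorem 1.1 of~\cite{GLHS}.

\begin{theorem}[LookAhead]\label{thm:main}
In the model of Section~\ref{sec:model}, let $X\sim\Exp(\mu_1-\lambda_1)$. The
policy \emph{LookAhead}, with indices
\[
  V_1(t)=\mu_1\E[c_1(t+X)],\qquad V_2(t)=\mu_2c_2,
\]
minimizes the time-average holding cost among all non-decreasing index policies.
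\end{theorem}

The difficulty lies in the competitors. If $V_2$ is not constant, then the age
at which a class 1 job gains priority depends on the class 2 queue, and response
times are hard to compute. We avoid computing them. The cost is linear in the
tail of the class 1 response time, so it is enough to find constraints on that
tail which every policy obeys and which LookAhead meets with equality in the
right places. Our contributions are as follows.
\begin{enumerate}[(i)]
\item We show that the class 1 response time has hazard rate at most
$\mu_1-\lambda_1$ under every non-decreasing index policy
(Lemma~\ref{lem:hazard}). The proof looks only at two consecutive class 1 jobs.
\item We deduce Theorem~\ref{thm:main} from this bound, work conservation, and
one exchange of integrals. The same argument covers discontinuous costs such as
deadlines, and the cases where LookAhead is a strict priority rule.
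\item With no extra work, the proof also covers competitors that see the ages of
all class 2 jobs, provided that they see only the oldest class 1 job
(Definition~\ref{def:head}).
\end{enumerate}

\section{Related Work}

We discuss the earlier proof of the theorem (Section~\ref{sec:earlier}) and then
the classical ideas behind ours (Section~\ref{sec:classical}).

\subsection{The Whittle index and the earlier proof}\label{sec:earlier}

The index $\mu_1\E[c_1(t+X)]$ was derived by Li et al.~\cite{LGHS} as the Whittle
index of a restless bandit whose arms record the oldest age in each class. They
use the observation that arrivals behind the oldest job remain Poisson. A
related observation appears in the study of accumulating priority queues by
Stanford, Taylor and Ziedins~\cite{STZ}. We use it too, for a single
interarrival time.

The only earlier proof of Theorem~\ref{thm:main} that we know is the one
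in~\cite{GLHS}. Section 3 of that paper optimizes over threshold policies, called
Overtake policies, under the extra assumption that some optimal policy has
constant $V_2$. Section 4 removes the assumption. It imports the bandit
reduction and several discounted-cost formulas from~\cite{LGHS}, lets the
discount vanish, and checks two Bellman inequalities, the second by induction
over small time steps. That argument differentiates $c_1$, and leaves the two
strict priority cases to separate arguments.

We keep two ideas from Section 3 of~\cite{GLHS} and prove both below.
Lemma~\ref{lem:cost} is their reduction to a class 1 objective (their Lemma 3.5),
which comes from Kleinrock's conservation law~\cite{K}. Lemma~\ref{lem:young}
adapts the sample-path comparison in their Lemma 3.3. In addition, the equality
case of our Lemma~\ref{lem:hazard} corresponds to their Lemma 3.2. What we add is
the inequality for all competing policies, and the identity~\eqref{eq:three}
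that turns it into an optimality proof. These replace both their optimization
over thresholds and the whole of their Section 4.

\subsection{Constraints that hold across policies}\label{sec:classical}

Optimizing a linear cost over constraints shared by all policies is the
achievable region method, which goes back to Coffman and Mitrani~\cite{CM}. Here
the constraints concern tails rather than means. Class 1 sees an M/M/1 queue with
service interruptions, and Lemma~\ref{lem:hazard} compares it with the
uninterrupted queue, in the spirit of the decomposition results of Fuhrmann and
Cooper~\cite{FC}. The proof of that lemma resembles a level-crossing
argument~\cite{BP}. We use no theorem from these papers.

\section{A Short Proof Without Additional Assumptions}

Section~\ref{sec:class} isolates what we need to know about index policies.
Section~\ref{sec:tail} proves two bounds on the class 1 response time, and
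Section~\ref{sec:opt} combines them to prove Theorem~\ref{thm:main}.
Section~\ref{sec:intuition} interprets the result. From queueing theory we use
only Little's law, the renewal-reward theorem, and the finiteness of the mean
busy period and mean work in a stable M/G/1 queue whose sizes have finite
variance.

\subsection{Policy class: head-based policies}\label{sec:class}

Call the oldest class 1 job in the system the \emph{head}.

\begin{definition}\label{def:head}
A policy is \emph{head-based} if it never idles while a job is present, serves
each class in FCFS order, and chooses between the classes by a measurable
function of the age of the head and the ages of the class 2 jobs.
\end{definition}

A non-decreasing index policy compares only the oldest job of each class, so it
is head-based. We will show that LookAhead is optimal among head-based policies.

Run all policies in steady state on the same arrival times and sizes. Since none
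of them idles, they all have the same total work at all times, and hence the same
busy periods. Tag a typical class 1 arrival, let $T$ be its response time, and
write
\[
  \tail(t)=\Prob[T>t],\qquad \theta=\mu_1-\lambda_1>0 .
\]
We add a subscript to $\tail$ when the policy needs to be named.

\subsection{Bounding the Response Time Tail}\label{sec:tail}

The first lemma is the key step.

\begin{lemma}[Hazard rate]\label{lem:hazard}
Under any head-based policy, $T$ has a density $f$ satisfying
\[
  f(t)\le\theta\,\tail(t)\qquad\text{for all }t\ge0 .
\]
Equality holds at $t$ if the policy serves the head whenever its age is at
least $t$.
\end{lemma}

\begin{proof}
Consider the tagged job's predecessor in class 1. It arrives a time
$I\sim\Exp(\lambda_1)$ earlier, and by stationarity its response time $T'$ has
the same distribution as $T$. Until the predecessor leaves, the policy neither
serves nor looks at any later class 1 job. So, with time measured from the
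predecessor's arrival, $T'$ is determined by the class 2 jobs and the class 1
jobs up to and including the predecessor. Hence $T'$ is independent of $I$.

Let $B=T'-I$ be the tagged job's age when its predecessor leaves; this may be
negative. We have $B\le T$, and the tagged job is the head at age $t\ge0$ exactly
when $B\le t<T$. This event has probability
\begin{equation}\label{eq:h}
  h(t)=\tail(t)-\Prob[B>t].
\end{equation}
We compare the densities of $T$ and $B$ with $h$.

A class 1 job in service completes at rate $\mu_1$, and only the head can be in
service. Thus $T$ has the density\footnote{In detail, let $\sigma(t)\in\{0,1\}$
indicate whether the tagged job would be in service at age $t$ if its size were
infinite, and let $u(t)=\int_0^t\sigma(s)\,ds$. These are independent of its
actual size $S$, and $T>t$ exactly when $S>u(t)$. So
$\tail(t)=\E[e^{-\mu_1u(t)}]=1-\mu_1\int_0^t\E[\sigma(s)e^{-\mu_1u(s)}]\,ds$.
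The integrand is the probability of being in service at age $s$.}
\begin{equation}\label{eq:f}
  f(t)=\mu_1\Prob[\text{the tagged job is in service at age }t]\le\mu_1h(t).
\end{equation}
Given $T'$, the density of $B$ at $t$ is
$\lambda_1e^{-\lambda_1(T'-t)}=\lambda_1\Prob[B\le t\mid T']$ if $t<T'$, and is
zero otherwise. Averaging over $T'$, the density of $B$ at $t\ge0$ is
\begin{equation}\label{eq:b}
  \lambda_1\Prob[B\le t<T']=\lambda_1\bigl(\Prob[T'>t]-\Prob[B>t]\bigr)
  =\lambda_1h(t).
\end{equation}
Integrating \eqref{eq:f} and \eqref{eq:b} over $(t,\infty)$ gives
$\Prob[B>t]\ge\rho_1\tail(t)$. By \eqref{eq:f} and \eqref{eq:h},
\[
  f(t)\le\mu_1h(t)\le\mu_1(1-\rho_1)\tail(t)=\theta\,\tail(t).
\]
The only inequality used was \eqref{eq:f}, at ages $t$ and above. It is an
equality if the head is always served at those ages.
\end{proof}

The second lemma says that deferring young class 1 jobs makes the early part of
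the tail as large as possible.

\begin{lemma}[Young jobs]\label{lem:young}
Let $\alpha\in[0,\infty]$, and let $\pi^*$ be a head-based policy that serves a
class 1 job of age less than $\alpha$ only when no class 2 job is present. Then
every head-based policy $\pi$ satisfies
\[
  \tail_\pi(t)\le\tail_{\pi^*}(t)\qquad\text{for }0\le t<\alpha .
\]
\end{lemma}

\begin{proof}
Suppose that under $\pi^*$ the tagged job leaves at time $d$, at an age less than
$\alpha$. It suffices to show that it leaves by time $d$ under $\pi$ as well.

Let its busy period begin at time $b$. Among the jobs arriving in $[b,d)$, let
$\mathcal J$ consist of the tagged job, the earlier class 1 jobs, and all class 2
jobs. Under $\pi^*$, every other job of $\mathcal J$ takes precedence over the
tagged job until time $d$, so all of $\mathcal J$ is complete by then. The total
size of $\mathcal J$ is therefore at most $d-b$. If the tagged job were unfinished
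at time $d$ under $\pi$, then $\pi$ would have served no later class 1 job. It
would have spent all of $[b,d)$ on $\mathcal J$ without finishing it, which is
impossible.
\end{proof}

\subsection{Optimization Problem}\label{sec:opt}

We first remove class 2 from the objective. Define the \emph{net cost}
\[
  c(t)=\mu_1c_1(t)-\mu_2c_2 ,
\]
and let $W<\infty$ be the mean total work in the system, which does not depend on
the policy.

\begin{lemma}[Conservation]\label{lem:cost}
Under any head-based policy, $\int_0^\infty\tail(t)\,dt<\infty$, and the
time-average holding cost is
\[
  \mu_2c_2W+\rho_1\int_0^\infty c(t)\tail(t)\,dt\ \in(-\infty,\infty].
\]
\end{lemma}

\begin{proof}
Let $N_i$ be the number of class $i$ jobs present. Sizes are exponential and
unseen, so each of these jobs has mean remaining size $1/\mu_i$. Hence
$W=\E[N_1]/\mu_1+\E[N_2]/\mu_2$. Little's law gives
$\E[N_1]=\lambda_1\int_0^\infty\tail(t)\,dt$. So this integral is finite, and the
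class 2 cost per unit time is
\[
  c_2\E[N_2]=\mu_2c_2\Bigl(W-\rho_1\int_0^\infty\tail(t)\,dt\Bigr).
\]
By renewal-reward over busy cycles, the class 1 cost per unit time is
\[
  \lambda_1\E\Bigl[\int_0^Tc_1(t)\,dt\Bigr]
  =\rho_1\int_0^\infty\mu_1c_1(t)\tail(t)\,dt ,
\]
which is well defined because $c_1\ge c_1(0)$. Adding the two costs proves the
lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cost}, we must show that LookAhead minimizes
$J=\int_0^\infty c(t)\tail(t)\,dt$. The difference between its class 1 and
class 2 indices is
\begin{equation}\label{eq:v}
  v(s)=\E[c(s+X)]=\theta\int_s^\infty c(t)e^{-\theta(t-s)}\,dt .
\end{equation}
Lemma~\ref{lem:hazard} implies $\tail(t)\ge e^{-\theta t}$. So if $v(0)=\infty$,
every policy has infinite cost and there is nothing to prove. Otherwise $v$ is
finite and continuous by \eqref{eq:v}. Since $c$ is non-decreasing, $v$ is
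non-decreasing and $c\le v$. Let
\[
  \alpha=\inf\{s\ge0: v(s)\ge0\},\qquad\text{with }\inf\emptyset=\infty .
\]

Fix any head-based policy and put $g=\theta\tail-f$. The derivative of
$e^{\theta t}\tail(t)$ is $e^{\theta t}g(t)$ almost everywhere, so for
$t\ge\alpha$,
\[
  \tail(t)=\tail(\alpha)e^{-\theta(t-\alpha)}
  +\int_\alpha^t g(s)e^{-\theta(t-s)}\,ds .
\]
Multiply by $c(t)$, integrate over $t\ge\alpha$, and exchange the integrals. The
exchange is valid because $g\ge0$ by Lemma~\ref{lem:hazard}, $c$ is bounded below,
and $\tail$ is integrable. By \eqref{eq:v}, the result is
\begin{equation}\label{eq:three}
  J=\int_0^\alpha c(t)\tail(t)\,dt
  \;+\;\frac{v(\alpha)\tail(\alpha)}{\theta}
  \;+\;\frac1\theta\int_\alpha^\infty v(s)g(s)\,ds ,
\end{equation}
where the last two terms are absent if $\alpha=\infty$. LookAhead minimizes each
term.
\begin{itemize}
\item \emph{First term.} On $[0,\alpha)$ we have $c\le v<0$. In particular,
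LookAhead ranks class 1 jobs of these ages below class 2 jobs. By
Lemma~\ref{lem:young} it maximizes $\tail(t)$, and so minimizes $c(t)\tail(t)$,
for every $t<\alpha$.
\item \emph{Second term.} This is the same for all policies. If $\alpha>0$, then
$v(\alpha)=0$ by continuity. If $\alpha=0$, then $\tail(\alpha)=1$.
\item \emph{Third term.} This is non-negative, since $v\ge0$ and $g\ge0$ on
$[\alpha,\infty)$. It is zero for LookAhead. Indeed, if $v(s)>0$, then LookAhead
serves the head whenever its age is at least $s$, so $g(s)=0$ by
Lemma~\ref{lem:hazard}.
\end{itemize}
Thus LookAhead is optimal among head-based policies, and in particular among
non-decreasing index policies.
\end{proof}

\subsection{An intuitive interpretation of the lookahead amount}
\label{sec:intuition}

If class 1 had the server to itself, its response time would be distributed as
$X$, with constant hazard rate $\theta$. The function $g(s)$ measures how far
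completions at age $s$ fall short of that rate. A unit of shortfall at age $s$
adds $e^{-\theta(t-s)}$ to the tail at each later age $t$, just as if one job
stayed for an extra time $X$. The net cost of such a stay is
$\E[\int_s^{s+X}c(t)\,dt]=v(s)/\theta$. So the price of delaying class 1 at age
$s$ has the sign of $\E[c(s+X)]$, whereas the generalized $c\mu$ rule acts on the
sign of $c(s)$.

\section{Conclusion}

In the two-class model of~\cite{GLHS}, the optimality of LookAhead among
non-decreasing index policies follows from work conservation and a hazard rate
bound. The proof also shows where two of the restrictions enter. The class 2 cost
is constant so that Lemma~\ref{lem:cost} can remove it from the objective. The
policy ignores the class 1 jobs behind the head so that $T'$ and $I$ are
independent in Lemma~\ref{lem:hazard}. A policy that uses the class 1 queue length
can destroy this independence, and we make no claim about such policies.

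\end{document}
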